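\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\title{Replica symmetry in noisy regression and classification with soft-committee machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\newcommand{\sign}{\operatorname{sign}}
\maketitle

\begin{abstract}
Ahr, Biehl and Urbanczik found that a large soft-committee machine, trained at zero temperature on sufficiently many noisy examples, has a replica symmetric stable state. They also found that fitting binary labels is formally a special case of this problem. We give a short proof of both statements in the same site-symmetric replica theory. One convexity inequality bounds the free energy of a state with broken replica symmetry by an average of replica symmetric free energies. It replaces the numerical solution of the saddle point equations, covers any number of steps of symmetry breaking, and yields an explicit sample size.
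\end{abstract}

Multilayer networks with smooth activation functions are usually trained by least squares, whether the targets are real numbers or class labels. For $P$ examples $(\vec\xi_\mu,\theta_\mu)\in\mathbb R^N\times\mathbb R$ and a network with output $\sigma$, the cost is
\begin{equation}
H=P\epsilon_t=\frac12\sum_{\mu=1}^P\bigl(\sigma(\vec\xi_\mu)-\theta_\mu\bigr)^2 ,
\end{equation}
and $\epsilon_t$ is the {\em training error}. The targets derive from a rule $\tau$. In {\em noisy regression}, $\theta=\tau(\vec\xi)+\gamma\nu$ with independent standard Gaussian noise $\nu$. In {\em classification}, $\theta=\lambda\sign\tau(\vec\xi)$. Success on a new example is measured by the {\em prediction error} $\epsilon_p=\langle(\sigma-\theta)^2\rangle/2$ and by the {\em classification error} $\epsilon_c$, the probability that $\sigma$ and $\tau$ differ in sign.

Ahr, Biehl and Urbanczik \cite{ABU} calculated the free energy of each problem with one step of replica symmetry breaking. Comparing the two expressions gave the equivalence of the problems, and numerical extremization showed that replica symmetry is restored for large training sets. The closest later work concerns least squares with Gaussian random functions on a sphere. There Fyodorov \cite{Fyodorov} obtained the functional (\ref{Phi}) below, and derived the stability condition (\ref{AT}) from its stationarity equations. For the Gaussian model without a teacher, Montanari and Subag \cite{MS} proved that an algorithm attains the replica symmetric energy under a corresponding condition. Related results are known for spherical spin glasses \cite{CS} and for a single hidden unit \cite{MZ}. Our contribution is the inequality (\ref{key}). It identifies the global maximum of the functional without any saddle point equation for a broken state.

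Student and teacher are soft-committee machines with $K$ hidden units,
\begin{equation}
\sigma(\vec\xi)=\frac1{\sqrt K}\sum_{i=1}^K g\Bigl(\frac{\vec J_i\cdot\vec\xi}{\sqrt N}\Bigr),
\qquad g(y)=\operatorname{erf}(y/\sqrt2),\qquad \vec J_i^{\,2}=N .
\end{equation}
The teacher $\tau=\sigma^0$ has mutually orthogonal weight vectors $\vec J_i^{\,0}$. The input components are independent with mean zero and unit variance, and $P=\alpha NK$.

We use the replica formalism as in \cite{ABU}. For $n$ students $a=1,\dots,n$ at inverse temperature $\beta$ and $N\to\infty$, the free energy functional is
\begin{equation}
\frac FN=\lim_{n\to0}\frac{\alpha KG_r-s}{\beta n},\qquad
G_r=-\ln\Bigl\langle\exp\Bigl(-\frac\beta2\sum_{a=1}^n(\sigma^a-\theta)^2\Bigr)\Bigr\rangle .
\label{F}
\end{equation}
The fields $\vec J_i^{\,a}\cdot\vec\xi/\sqrt N$, $a=0,\dots,n$, are jointly Gaussian. Their covariance matrix is the matrix of overlaps, and $s$ is half the logarithm of its determinant. Three rules complete the definition of the problem.

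(i) The overlaps are {\em site symmetric},
\begin{equation}
\vec J_i^{\,a}\cdot\vec J_j^{\,b}/N=A^{ab}(\delta_{ij}-1/K)+S^{ab}/K ,
\label{site}
\end{equation}
and $K\to\infty$ with $A$ and $S$ of order one, so that $A^{aa}\to1$. For $a,b\ge1$ we write $A^{0a}=\Delta\in[0,1]$ and $A^{ab}=q^{ab}$. A state is {\em specialized} if $\Delta>0$. The matrix $S$ is the Gram matrix of the vectors $\vec w^{\,a}=\sum_i\vec J_i^{\,a}/\sqrt{NK}$. Singular $S$ are included by continuity after the limit.

(ii) The replica matrices have {\em Parisi form} \cite{MPV} with $k$ steps. There are nested blocks of sizes $n=m_0,m_1,\dots,m_{k+1}=1$, and $q^{ab}=q_j$ if the smallest block containing $a$ and $b$ has size $m_j$. For $n\to0$ one has $\Delta^2\le q_0\le\dots\le q_{k+1}=1$ and $0<m_1\le\dots\le m_{k+1}$. Zero temperature is reached with $q_k=1-\eta/\beta$, $\eta>0$, and $m_j=\hat m_j/\beta$ for $1\le j\le k$. Replica symmetry is the case $k=0$.

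(iii) $F$ is maximized over the order parameters that couple different students, and then minimized over those of a single student, $\Delta$, $S^{0a}$ and $S^{aa}$. A global minimum is a {\em stable state}.

Like the result of \cite{ABU}, our theorem concerns the variational problem defined by these rules. We do not justify the replica method itself. The theorem holds both for $k\le1$, the case of \cite{ABU}, and when more steps are admitted.

\medskip\noindent{\bf Theorem.} {\em
{\rm (a)} Classification with $\lambda=\lambda_0=\sqrt{\pi/6}$ has the same free energy functional and prediction error as regression with $\gamma=\gamma_0=\sqrt{\pi/6-1/3}$.

{\rm (b)} At zero temperature and for $\alpha\ge15+560\gamma^2$, stable states exist, and each is specialized and replica symmetric. As $\alpha\to\infty$ they satisfy
\begin{equation}
\epsilon_p-\frac{\gamma^2}2\sim\frac{\gamma^2}{2\alpha}\quad(\gamma>0),
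\qquad
\epsilon_c\sim\frac1\pi\sqrt{\frac{\pi/2-1}{\alpha}}\quad(\lambda=\lambda_0).
\label{curves}
\end{equation}

{\rm (c)} At zero temperature and for every $\alpha$ there is an unspecialized local minimum, with $\epsilon_p=1/3-1/\pi+\gamma^2/2$. Its training error is positive, and its replica symmetry is broken, above a capacity $\alpha_c(\gamma)$. This capacity is nonincreasing and tends to $0$ as $\gamma\to\infty$.}
\medskip

We begin with the Gaussian limit of the outputs, known from \cite{Urbanczik,ABU98}. Take independent centred Gaussian vectors $X_1,\dots,X_K$ of covariance $A$ and $Y$ of covariance $S$, and put $\bar X=\sum_iX_i/\sqrt K$. The vectors $X_i+(Y-\bar X)/\sqrt K$ have the covariances (\ref{site}), so they represent the fields. Since $g''$ is bounded and $\langle g'\rangle=1/\sqrt\pi$, Taylor expansion and the law of large numbers give
\[
\sigma^a=\frac{Y^a}{\sqrt\pi}+\frac1{\sqrt K}\sum_i\Bigl(g(X_i^a)-\frac{X_i^a}{\sqrt\pi}\Bigr)+o(1).
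\]
By the central limit theorem the outputs become jointly Gaussian, with
\begin{equation}
\langle\sigma^a\sigma^b\rangle=\frac{S^{ab}}\pi+\phi(A^{ab}),\qquad
\phi(q)=\frac2\pi\arcsin\frac q2-\frac q\pi=\sum_{j\ge3}c_jq^j,\quad c_j\ge0 .
\end{equation}
In particular $\langle\tau^2\rangle=1/3$. We shall need only three numerical values:
\[
2\phi(1)=\frac23-\frac2\pi>0.03,\qquad
p:=\phi'(1)=\frac{2/\sqrt3-1}\pi<0.05,\qquad
\phi''(1)=\frac2{3\sqrt3\,\pi}<0.125 .
\]
The matrix (\ref{site}) has determinant $(\det A)^{K-1}\det S$. Hence $s/K$ tends to $\frac12\ln\det(q^{ab}-\Delta^2)$, whatever the value of $S$.

Part (a) requires no evaluation of either free energy. Write $\sigma^a=c\tau+\zeta^a$, where the Gaussian vector $\zeta$ is independent of $(\tau,\theta)$. Its covariance $\Sigma$ has Parisi form, so $(1,\dots,1)$ is an eigenvector, with eigenvalue $\ell$, say. Integrating over $\zeta$ gives
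\[
G_r=\frac12\ln\det(1+\beta\Sigma)-\ln\Bigl\langle\exp\Bigl(-\frac{n\beta(c\tau-\theta)^2}{2(1+\beta\ell)}\Bigr)\Bigr\rangle .
\]
To first order in $n$ the target enters only through $\langle\theta\tau\rangle$ and $\langle\theta^2\rangle$, as it does in $\epsilon_p$. These moments are $1/3$ and $1/3+\gamma^2$ for regression, and $\lambda\sqrt{2/(3\pi)}$ and $\lambda^2$ for classification. They agree precisely for $\lambda=\lambda_0$ and $\gamma=\gamma_0$. This proves (a), and from now on we treat regression.

The residuals $\sigma^a-\theta$ are then Gaussian with covariance
\[
C(q^{ab})+\frac1\pi(\vec w^{\,a}-\vec w^{\,0})\cdot(\vec w^{\,b}-\vec w^{\,0}),
\qquad C(q)=\gamma^2+\phi(1)-2\phi(\Delta)+\phi(q).
\]
This lets us dispose of $S$. The number $d=|\vec w^{\,a}-\vec w^{\,0}|^2/\pi$ is fixed by the parameters of a single student. If $d=0$, the second term vanishes. If $d>0$, the maximization in (iii) includes the choice $\vec w^{\,1}=\dots=\vec w^{\,n}$, which just replaces $\gamma^2$ by $\gamma^2+d$. The functional (\ref{Phi}) below increases with $\gamma^2$, so we may set $d=0$. Then
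\[
G_r=\tfrac12\ln\det\bigl(\delta_{ab}+\beta C(q^{ab})\bigr),\qquad
2\epsilon_p=V:=C(1)=\gamma^2+2\phi(1)-2\phi(\Delta).
\]

Both terms of (\ref{F}) are now determinants of Parisi matrices, which we evaluate in the manner of \cite{CrS}. Such a matrix $M$, with entries $M_0,\dots,M_{k+1}$, has the eigenvalues $\ell_j=\sum_{i\ge j}m_i(M_i-M_{i-1})$, $1\le j\le k+1$, with multiplicities $n/m_j-n/m_{j-1}$, and one further eigenvalue $\ell_1+nM_0$. Therefore
\begin{equation}
\lim_{n\to0}\frac1n\ln\det M=\frac{M_0}{\ell_1}+\sum_{j=1}^k\frac1{m_j}\ln\frac{\ell_j}{\ell_{j+1}}+\ln\ell_{k+1}.
\label{det}
\end{equation}
Let $\hat m(q)$ equal $\hat m_j$ on $(q_{j-1},q_j)$ and $0$ below $q_0$, and define
\[
\chi(q)=\eta+\int_q^1\hat m(r)\,dr,\qquad
\Lambda(q)=1+p\eta+\int_q^1\hat m(r)\phi'(r)\,dr .
\]
As $\beta\to\infty$, we have $\beta\ell_j\to\chi(q_{j-1})$ in the entropy and $\ell_j\to\Lambda(q_{j-1})$ in $G_r$. After division by $\beta$, the $j$th term of the sum in (\ref{det}) becomes the integral of $1/\chi$, respectively $\phi'/\Lambda$, over $(q_{j-1},q_j)$. The last term vanishes. So $2F/(NK)$ tends to
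\begin{equation}
\Phi[\chi]=\alpha\left(\frac{C(\Delta^2)}{\Lambda(\Delta^2)}+\int_{\Delta^2}^1\frac{C'(q)\,dq}{\Lambda(q)}\right)-\int_{\Delta^2}^1\frac{dq}{\chi(q)} .
\label{Phi}
\end{equation}
For $k=1$ this is the zero temperature functional of \cite{ABU}, whose function $z$ should be normalized as $\phi/\phi(1)$. Stable states minimize $E(\Delta)=\sup_\chi\Phi[\chi]=2\alpha\epsilon_t$.

The function $\chi$ is positive, nonincreasing and concave, and replica symmetry means that it is constant. With $x=1-\Delta^2$, the constant $\eta$ gives
\[
\Phi_{\rm RS}(\eta)=\frac{\alpha V}{1+p\eta}-\frac x\eta .
\]
Put
\begin{equation}
e(\Delta)=\sqrt V-\sqrt{px/\alpha}.
\end{equation}
Suppose $x>0$. If $e>0$, then $\Phi_{\rm RS}$ has a unique maximizer $\eta_*$, given by $1/\eta_*=\sqrt{\alpha pV/x}-p$, and its maximum is $\alpha e^2$. If $e\le0$, then $\Phi_{\rm RS}$ is negative everywhere. For $x=0$ all overlaps $q^{ab}$ equal $1$, so the state is replica symmetric, and $E=\alpha\gamma^2=\alpha e^2$.

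We now compare an arbitrary $\chi$ with the constants, for $x>0$. Let $h=1/(1+p\chi)$, so that $h'\ge0$. Integration by parts gives
\begin{equation}
\Lambda(q)=1+\phi'(q)\chi(q)+\int_q^1\phi''(r)\chi(r)\,dr .
\label{mean}
\end{equation}
The weights $\phi'(q)$ and $\phi''(r)\,dr$ are nonnegative and add up to $p$. Thus $\Lambda(q)$ is an average of values of $1/h$, and Jensen's inequality yields
\[
\frac p{\Lambda(q)}\le\phi'(q)h(q)+\int_q^1\phi''h\,dr=p\,h(1)-\int_q^1\phi'h'\,dr .
\]
We may insert this in (\ref{Phi}), because $C'\ge0$ and $C(\Delta^2)=\gamma^2+\sum_jc_j(1-\Delta^j)^2\ge0$. After exchanging the integrations, the bracket in (\ref{Phi}) is at most
\[
Vh(1)-\frac1p\int_{\Delta^2}^1C\phi'h'\,dq=\frac Vx\int_{\Delta^2}^1h\,dq-\int_{\Delta^2}^1Dh'\,dq,
\]
where we have integrated by parts once more and set
\[
D(q)=\frac{C(q)\phi'(q)}p-\frac Vx\,(q-\Delta^2).
\]
We have proved
\begin{equation}
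\Phi[\chi]\le\frac1x\int_{\Delta^2}^1\Phi_{\rm RS}(\chi(q))\,dq-\alpha\int_{\Delta^2}^1D(q)h'(q)\,dq .
\label{key}
\end{equation}
Since $C$ and $\phi'$ are nonnegative, increasing and convex, $D$ is convex. Also $D(1)=0$. Hence $D\ge0$ on the whole interval as soon as $D'(1)\le0$, that is, when
\begin{equation}
x\left(\frac{\phi''(1)}p+\frac pV\right)\le1 .
\label{AT}
\end{equation}
In that case $\Phi[\chi]$ is at most an average of replica symmetric values. So {\em if $e>0$ and {\rm(\ref{AT})} holds, then $E=\alpha e^2$, and the constant $\eta_*$ is the only maximizer of $\Phi$.}

To prove (b), let $\alpha\ge15+560\gamma^2$. From $\phi(\Delta)\le\Delta^2\phi(1)$ we get $V\ge\gamma^2+0.03x$. Thus $e>0$ unless $\gamma=x=0$, and $E\ge\alpha e^2$ for every $\Delta$. Let $\Delta$ minimize the continuous function $e$ on $[0,1]$. Then $e(\Delta)\le e(1)=\gamma$, so
\[
\gamma^2+0.03x\le\bigl(\gamma+\sqrt{px/\alpha}\bigr)^2,
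\qquad\text{whence}\qquad
(0.03-p/\alpha)\sqrt x\le2\gamma\sqrt{p/\alpha}.
\]
Squaring and using $p<0.05$ gives
\begin{equation}
x\le\frac{4p\gamma^2}{0.0009\,\alpha-0.003}.
\label{xbound}
\end{equation}
If $\gamma=0$, then $x=0$. Otherwise $V\ge\gamma^2$ shows that the left side of (\ref{AT}) is at most
\[
\frac{4\phi''(1)\gamma^2+4p^2}{0.0009\,\alpha-0.003}\le\frac{0.5\,\gamma^2+0.01}{0.504\,\gamma^2+0.0105}<1 .
\]
So $E$ touches its lower bound $\alpha e^2$ at every minimizer of $e$. Consequently $E$ and $e$ have the same minimizers, and these states are replica symmetric. They are specialized, because $\phi''(1)\ge2p$ forces $x\le1/2$. There are no further stable states with $d>0$, since $e$ increases strictly with $\gamma^2$.

For the learning curves let $\gamma>0$. Near $x=0$ we have $e=\gamma-\sqrt{px/\alpha}+O(x)$, so a minimizer has $0<\Delta<1$, and $\Delta\to1$ as $\alpha\to\infty$ by (\ref{xbound}). The equation $e'(\Delta)=0$ reads
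\[
x=\frac{p\Delta^2V}{\alpha\,\phi'(\Delta)^2}\sim\frac{\gamma^2}{p\alpha},
\qquad\text{and therefore}\qquad
2\epsilon_p-\gamma^2=V-\gamma^2\sim px\sim\frac{\gamma^2}\alpha .
\]
For $d=0$ the Gaussian variables $\sigma$ and $\tau$ both have variance $1/3$, and $\langle(\sigma-\tau)^2\rangle=V-\gamma^2$. Hence $\cos(\pi\epsilon_c)=1-\frac32(V-\gamma^2)$. With $3\gamma_0^2=\pi/2-1$ this gives (\ref{curves}) and completes (b). (The prefactor of $\epsilon_c$ is printed in \cite{ABU} with $\pi^{1/4}$ in place of $\pi$.)

We turn to (c). The prediction error is $V/2$ at $\Delta=0$. The value $E(0)$ is nonnegative, as $\eta\to\infty$ shows, and it is nondecreasing in $\alpha$ and $\gamma$. Let $\alpha_c$ be the infimum of the $\alpha$ with $E(0)>0$. It is nonincreasing in $\gamma$, and $\alpha_c\le p/(\gamma^2+2\phi(1))$ because $e(0)>0$ beyond this value.

For $\alpha>\alpha_c$ no constant maximizes $\Phi$ at $\Delta=0$. This is clear if $e(0)\le0$. If $e(0)>0$, note that (\ref{AT}) fails at $x=1$, so $D<0$ on some interval $(q_0,1)$. Take the one-step function $\chi=\eta_*+t\min(1-q,1-q_0)$. The gap in Jensen's inequality, and hence in (\ref{key}), is $O(t^2)$. The first term on the right of (\ref{key}) is $\alpha e^2+O(t^2)$, while $h'=tph^2$ on $(q_0,1)$ and $h'=0$ below $q_0$. So $\Phi[\chi]>\alpha e^2$ for small $t>0$. The same argument applies at any $\Delta$ with $e>0$ where (\ref{AT}) fails, so that condition is sharp.

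It remains to see that $\Delta=0$ is a local minimum. Take any $\chi$ admissible at $\Delta=0$ and restrict it to $[\Delta^2,1]$. Concavity gives $\chi(r)\ge(1-r)\chi(0)$, so (\ref{mean}) implies $\Lambda(\Delta^2)\ge\chi(0)(\phi(1)-\phi(\Delta^2))$. Since $\chi$ and $\Lambda$ are nonincreasing, passing from $0$ to $\Delta$ changes (\ref{Phi}) by at least
\[
\frac{\Delta^2}{\chi(0)}-\frac{2\alpha\phi(\Delta)}{\Lambda(\Delta^2)}
\ge\frac1{\chi(0)}\left(\Delta^2-\frac{2\alpha\phi(\Delta)}{\phi(1)-\phi(\Delta^2)}\right).
\]
As $\phi(\Delta)=O(\Delta^3)$, this is nonnegative in a neighbourhood of $0$ that does not depend on $\chi$. Hence $E(\Delta)\ge E(0)$ there, and the theorem is proved.

A few numerical evaluations, which play no part in the proof, allow a comparison with \cite{ABU}. For $\gamma=\gamma_0$, condition (\ref{AT}) holds for $\Delta\ge0.796$, independently of $\alpha$, and at $\alpha=25$ the minimum of $e$ lies at $\Delta\approx0.87$. The values reported there are $0.78$ and $0.87$. Our sufficient sample size, $\alpha\approx122$ for $\gamma_0$, is not optimized; the transition was located numerically at $\alpha\approx21.5$. We have not rederived the positions of the transitions, the noiseless limit of the capacity, or the phase below the capacity. For weaker noise, replica symmetry need not set in at the very onset of specialization. At $\gamma^2=2\phi(1)$ and $\alpha=4.85$, condition (\ref{AT}) holds from $\Delta\approx0.852$ upwards, and $e'>0$ on this range. The training error at its left end, $0.01165$, is already below a one-step lower bound of $0.0118$ for $\Delta=0$. This points to a narrow window in which the stable state is specialized and has broken replica symmetry.

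Finally, site symmetry cannot be dropped from (a). Let about $t\sqrt K$ hidden units equal $\sqrt N\vec w^{\,0}$, and let the others cancel in opposite pairs. For $K\to\infty$ the output is $t\,g(y)$ with $y=\vec w^{\,0}\cdot\vec\xi$. The variables $y$ and $\tau$ become jointly Gaussian with correlation $\sqrt{3/\pi}$, so
\[
b:=\langle g(y)\sign\tau\rangle=\frac2\pi\arcsin\sqrt{\frac3{2\pi}}>0.48 .
\]
For $t=3b\lambda_0$ this student has $2\epsilon_p=(1-3b^2)\lambda_0^2<0.31\lambda_0^2$ on the classification problem. On the regression problem every student has $2\epsilon_p\ge\gamma_0^2=(1-2/\pi)\lambda_0^2>0.36\lambda_0^2$. It would be interesting to know how such states, in which a vanishing fraction of the hidden units is singled out, change the learning curve for classification.

\end{document}
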